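\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CI}{\mathcal{C}_\mathcal{I}}
\newcommand{\CU}{\mathcal{C}_\mathcal{U}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}

\title{Best Responses under Maximum Carnage and Random Attack:\\
Two Attacks Are Polynomial, Three Are NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the network formation game with attack and immunization of Goyal et al., an adversary infects one node and the infection spreads through the unprotected nodes around it. Friedrich et al.\ showed that best responses to the maximum carnage adversary and to the random attack adversary can be computed in polynomial time. They use a tree that records how a single attack can split the network. We ask how many simultaneous attacks this tractability survives.

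For both adversaries the answer is exactly two, unless $\mathrm{P}=\mathrm{NP}$. Against two attacks we compute best responses, and hence recognize Nash equilibria, in polynomial time on all networks. For every fixed number $k\ge 3$ of attacks, computing a best response is NP-hard. We also determine how much utility an efficient player then has to give up. With $n$ players and edge price $\alpha$, an additive loss of at most $2(\alpha k)^{3/4}n^{1/4}$ can be guaranteed in polynomial time. Unless $\mathrm{P}=\mathrm{NP}$, this is optimal up to an absolute constant factor, for all fixed prices.
\end{abstract}

\section{Introduction}

A communication network without a central operator is shaped by the decisions of its members. Each of them weighs the price of a link against the access it provides and against the danger that malware will arrive over it. Game-theoretic models of this process assume that the members can work out what is best for them. In many models the assumption is doubtful, because finding a best response is NP-hard~\cite{Fab03}.

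The game with attack and immunization of Goyal et al.~\cite{GJKKM} is an exception, as Friedrich et al.~\cite{FIKLNS} proved. The regions whose destruction disconnects a network are arranged in a tree, which they call the Meta Tree, and a player can optimize her links by dynamic programming on it. This explanation is tied to an adversary who strikes once. Two attacks can cut a ring into arcs in many mutually crossing ways, while the Meta Tree of a ring is a single node.

Is the game tractable only because there is a single attack? If not, how many attacks can a player hedge against efficiently, and what does she lose beyond that number? We answer these questions for the two adversaries treated in~\cite{FIKLNS}.

\subsection{Related Work}

Goyal et al.~\cite{GJKKM} add attacks and immunization to the reachability game of Bala and Goyal~\cite{BG00}. They mention several initial attack nodes as a possible generalization, but their results concern one. Friedrich et al.~\cite{FIKLNS} compute best responses in time $\mathcal{O}(n^5)$ for maximum carnage and $\mathcal{O}(n^6)$ for random attack. \`Alvarez and Messegu\'e~\cite{AM23} give a polynomial algorithm for a third adversary, maximum disruption, when the other players' links form a connected network. Chen et al.~\cite{CJKKM} study probabilistic spread, and Doubez et al.~\cite{DLW25} prove tight welfare bounds. In all of these papers the attack starts at one node.

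Choosing links resembles placing facilities in an unreliable network. Eiselt et al.~\cite{EGL96} treat one failing node or link. Hassin et al.~\cite{HRS17} let edges fail according to linear reliability orders, and show that two orders are tractable and three are hard. Their parameter does not bound the number of failures.

The closest combinatorial precedent is the source location problem, in which every node $v$ must have $d(v)$ disjoint paths to the chosen sources. Ishii et al.~\cite{IFN07,IFN05} solve it for $d\le 3$ and prove NP-hardness when demand $4$ is allowed. Cicalese et al.~\cite{CMR15} prove APX-hardness. Our lower bound borrows from this line of work the idea of encoding vertex covers by small cuts. The algorithmic task is different, however. Source location has hard constraints, so only inclusion-minimal deficient sets matter. Our player may accept the loss of any part of the network at a finite price, and must trade off nested and crossing parts against each other.

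\subsection{Our Contribution}

Let the maximum carnage adversary or the random attack adversary have $k$ attacks, and put
\[
\Delta=(\alpha k)^{3/4}\,n^{1/4}.
\]
The \emph{regret} of a strategy is the utility of a best response minus the utility of that strategy. We prove the following for both adversaries.
\begin{itemize}
\item For $k\le 2$, a best response can be computed in polynomial time (Theorem~\ref{thm:two}).
\item For every fixed $k$, a strategy with regret at most $2\Delta$ can be computed in polynomial time. If $k$ is part of the input, a randomized algorithm achieves expected regret at most $2\Delta+\varepsilon$ (Theorem~\ref{thm:approx}).
\item There is an absolute constant $\gamma>0$ such that, for every fixed $k\ge3$ and all fixed prices, guaranteeing regret at most $\gamma\Delta$ is NP-hard (Theorem~\ref{thm:hard}).
\end{itemize}
In place of the Meta Tree we use a closure property: if two connected parts of the network intersect and each can be cut off by two attacks, then so can their union. The resulting algorithm is also the main ingredient for larger $k$. For fixed $k$ and $\alpha$, we show that $\mathcal{O}(n^{1/4})$ extra links reduce the expected damage done by all cuts of three or more regions to $\mathcal{O}(n^{1/4})$. The smaller cuts are then handled exactly. Our aim is to locate the boundary of polynomial time, and our exponent is larger than those in~\cite{FIKLNS}.

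\subsection{Organization of the Paper}

Section~\ref{sec:model} defines the game with $k$ attacks. Section~\ref{sec:two} presents the exact algorithm, first as a whole and then subroutine by subroutine. Section~\ref{sec:more} contains the matching bounds for three or more attacks, and Section~\ref{sec:conclusion} lists open questions.

\section{Model}\label{sec:model}

There are $n$ players $v_1,\dots,v_n$. A strategy of $v_i$ is a pair $(x_i,y_i)$. Here $x_i$ is the set of other players to whom she buys an undirected edge, at price $\alpha$ each. If $y_i=1$, she pays $\beta$ and is \emph{immunized}. If $y_i=0$, she is \emph{vulnerable}. The prices are positive rationals, and they are part of the input unless we call them fixed.

The bought edges form a network $G$. Let $\U$ be the set of vulnerable players. The components of $G[\U]$ are the \emph{vulnerable regions}, and those of $G-\U$ are the \emph{immunized regions}. An adversary with $k\ge1$ attacks destroys up to $k$ vulnerable regions.
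\begin{itemize}
\item The \emph{maximum carnage adversary} chooses uniformly at random among the sets of at most $k$ vulnerable regions that have maximum total size.
\item The \emph{random attack adversary} attacks a uniformly random set of $\min\{k,|\U|\}$ vulnerable players. Every region containing an attacked player is destroyed.
\end{itemize}
The utility of $v_i$ is the expected size of her component after the destroyed players are removed, minus $\alpha|x_i|+\beta y_i$. The size counts as zero if she is destroyed. For $k=1$ this is the game of~\cite{GJKKM,FIKLNS}. A profile is a \emph{Nash equilibrium} if everybody plays a best response, that is, a strategy of maximum utility given the strategies of the others.

We fix an \emph{active player} $v_a$ and the strategies of all others, and write $u(x,y)$ for her utility. The network $G^-=G-v_a$ does not depend on her strategy. As in~\cite{FIKLNS}, $\CU$ is the set of components of $G^-$ without immunized players, and $\CI$ is the set of remaining components. An \emph{incoming neighbor} is a player who buys an edge to $v_a$.

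A vulnerable region of $G^-$ is \emph{foreign} if it contains no incoming neighbor. If $v_a$ plays $(x,0)$, then the vulnerable regions of $G$ are her \emph{own region} and the foreign regions that $x$ does not meet. If she immunizes, they are the vulnerable regions of $G^-$, and the attack does not depend on $x$.

\section{The Best Response Algorithm for Two Attacks}\label{sec:two}

\subsection{Key Observations}

\textbf{Observation 1:} For any number of attacks, only $n+1$ ways of deciding on immunization and on the edges into $\CU$ need to be tried. All further edges can go to immunized players, and such edges do not influence the adversary.

\textbf{Observation 2:} What remains is a hitting set problem with penalties. The player pays for each edge, and she pays for each part of the network that may be cut off and to which she has no edge.

\textbf{Observation 3:} Consider the parts that two attacks can cut off, that contain a given node, and that a given set of edges misses. Among them is a largest one, and it determines all the others. This gives a short summary of a partial solution.

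\subsection{Main Algorithm}

We read the Meta Graph of~\cite{FIKLNS} as a hypergraph $H$. Its vertex set $W$ consists of the immunized regions of $G^-$. Every vulnerable region of $G^-$ inside a component of $\CI$ is a hyperedge, whose vertices are the adjacent immunized regions. Hyperedges are nonempty, and parallel hyperedges are kept distinct. There are at most $n$ vertices and at most $n$ hyperedges.

In any hypergraph $H$ with vertex set $W$, let $\delta(K)$ be the set of hyperedges that meet both $K$ and $W\setminus K$. A nonempty set $K\subseteq W$ is \emph{connected} if the hyperedges contained in $K$ connect it. A \emph{pocket} is a connected set $K$ with $|\delta(K)|\le2$. We write $H-F$ for $H$ without the hyperedges in $F$.

A \emph{base strategy} $(x_0,y)$ buys edges only into components of $\CU$. Its \emph{extension} by $S\subseteq W$, written $(x_0\cup S,y)$, also buys one edge to an arbitrary player of each region in $S$. Given prices $\alpha_v$ for the vertices and penalties $\pi(K)\ge0$ for the vertex sets, define
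\begin{equation}\label{eq:cost}
c(S)=\sum_{v\in S}\alpha_v+\sum_{K:\,K\cap S=\emptyset}\pi(K).
\end{equation}
In the game, $\alpha_v=\alpha$ for all $v$.

\begin{algorithm}[ht]
\caption{\textsc{TwoAttackResponse}}\label{alg:main}
\ForEach{base strategy $(x_0,y)$ returned by \textnormal{\textsc{BaseSelect}}}{
 compute the penalties $\pi$ for $(x_0,y)$\;
 find a set $S$ that minimizes $c$, using \textsc{PocketSelect}\;
 store the candidate $(x_0\cup S,y)$\;
}
\Return a candidate of maximum utility\;
\end{algorithm}

Algorithm~\ref{alg:main} is correct for $k\le2$ once we know three facts.
\begin{enumerate}
\item Some extension of a strategy returned by \textsc{BaseSelect} is a best response (Lemma~\ref{lem:base}).
\item The utility of the extension by $S$ is a constant minus $c(S)$, and for $k\le2$ only pockets have positive penalty (Lemma~\ref{lem:penalty}).
\item If only pockets have positive penalty, then \textsc{PocketSelect} yields a minimizer of $c$ (Lemma~\ref{lem:select}).
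\end{enumerate}
Indeed, by the last two facts each candidate is a best extension of its base strategy, and by the first fact one of the candidates is a best response.

\subsection{Selecting the Base Strategies}

This subsection and the next hold for every $k$. Lemmas~\ref{lem:immune} and~\ref{lem:base} adapt reductions from~\cite{FIKLNS}. One new point needs care: by merging regions, $v_a$ might change which regions are the $k$ largest.

\begin{lemma}\label{lem:carnage}
Consider the maximum carnage adversary. Let $t$ be the size of the $k$-th largest foreign region, with $t=0$ if there are fewer than $k$. Let $v_a$ play $(x,0)$, and let $\rho$ be the size of her own region. If $\rho>t$, she is destroyed with certainty. If $\rho\le t$, her survival probability is a nonincreasing function of $\rho$ alone, and conditioned on her survival the distribution of the destroyed regions does not depend on $x$.
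\end{lemma}

\begin{proof}
If $\rho>t$, fewer than $k$ other regions have size at least $\rho$. So every optimal attack includes her region.

Let $\rho\le t$. Suppose that $b$ foreign regions are larger than $t$ and that $\ell$ have size $t$, so that $b<k\le b+\ell$. Every foreign region met by $x$ is smaller than $\rho$, so all these $b+\ell$ regions are regions of $G$. The adversary destroys the $b$ large ones and $k-b$ uniformly chosen regions of size $t$. Thus $v_a$ survives with probability $1$ if $\rho<t$, and with probability $1-(k-b)/(\ell+1)$ if $\rho=t$. In both cases, given that she survives, the $k-b$ regions form a uniformly random subset of the $\ell$ foreign ones.
\end{proof}

\begin{lemma}\label{lem:immune}
Every strategy $(x,y)$ can be turned in polynomial time into a strategy $(x',y)$ of at least the same utility whose edges into components of $\CI$ all end at immunized players.
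\end{lemma}

\begin{proof}
Move every edge that ends at a vulnerable player of a component in $\CI$ to an immunized player adjacent to that player's region in $G^-$. This gives a set $x'$ with $|x'|\le|x|$. An old endpoint that survives is connected to the new endpoint through its region. Hence, if the same regions are destroyed under both strategies and $v_a$ survives, she reaches at least as many players with $x'$ as with $x$. This settles the case $y=1$.

Let $y=0$. Her own region under $x'$ is contained in her own region under $x$. For random attack, fix the attacked players. If she survives under $x$, they lie in foreign regions met by neither $x$ nor $x'$, so the same regions are destroyed under $x'$. For maximum carnage, the claim follows from Lemma~\ref{lem:carnage} if $\rho\le t$ under $x$. Otherwise $u(x,0)\le0\le u(\emptyset,0)$, and we take $x'=\emptyset$ instead.
\end{proof}

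Call a component of $\CU$ \emph{free} if it contains no incoming neighbor. The subroutine \textsc{BaseSelect} returns the following strategies, of which there are at most $n+1$.
\begin{itemize}
\item The strategy that immunizes and buys one edge into every free component $C$ with $|C|\cdot\Pr[C\text{ survives}]>\alpha$.
\item For each attainable $\sigma\in\{0,\dots,n-1\}$, a strategy that does not immunize and buys one edge into each member of a minimum-cardinality family of free components with total size $\sigma$.
\end{itemize}
The survival probabilities are ratios of binomial coefficients, and the families are found by the usual subset sum dynamic program. So \textsc{BaseSelect} takes polynomial time even if $k$ is part of the input.

\begin{lemma}\label{lem:base}
Some extension of a strategy returned by \textsc{BaseSelect} is a best response.
\end{lemma}

\begin{proof}
Take a best response of the form given by Lemma~\ref{lem:immune}. A second edge into a component of $\CU$ or into an immunized region of $G^-$ changes neither the attack nor the set of players reached. The same holds for an edge into a component of $\CU$ that is not free. Since $\alpha>0$, the best response therefore buys single edges into a family $\mathcal{A}$ of free components and into a set $S\subseteq W$. The endpoints within these components and regions are irrelevant.

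If $y=1$, each $C\in\mathcal{A}$ contributes $|C|\Pr[C\text{ survives}]-\alpha$, independently of all other edges. So the choice made by \textsc{BaseSelect} is optimal.

If $y=0$, let $\sigma$ be the total size of $\mathcal{A}$. Whenever $v_a$ survives, she reaches exactly $\sigma$ players in free components and all players in the other components of $\CU$. What she reaches in $\CI$ depends only on $S$ and on the set $F$ of destroyed hyperedges. The probability that she survives and that this set equals $F$ depends on $\mathcal{A}$ only through $\sigma$. For maximum carnage this follows from Lemma~\ref{lem:carnage}. For random attack it holds because permuting the players of the free components preserves the distribution of the attacked set. So we may replace $\mathcal{A}$ by the family that \textsc{BaseSelect} chose for $\sigma$.
\end{proof}

\subsection{From Utilities to Penalties}

Fix a base strategy $(x_0,y)$. Let $p(F)$ be the probability that $v_a$ survives and that the set of destroyed hyperedges is exactly $F$. This number is the same for all extensions, because edges to immunized players leave the vulnerable regions unchanged. If she survives, every destroyed region is a vulnerable region of $G^-$. Hence $p(F)>0$ implies $|F|\le k$.

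For a component $K$ of $H-F$, consider the players in the regions of $K$ and in the hyperedges outside $F$ that are contained in $K$. Let $w_F(K)$ be zero if one of them is an incoming neighbor, and their number otherwise. Define
\begin{equation}\label{eq:penalty}
\pi(K)=\sum_{F:\ K\text{ is a component of }H-F}p(F)\,w_F(K).
\end{equation}

\begin{lemma}\label{lem:penalty}
There is a number $u_0$ with $u(x_0\cup S,y)=u_0-c(S)$ for all $S\subseteq W$. Every set $K$ with $\pi(K)>0$ is connected and satisfies $|\delta(K)|\le k$. For fixed $k$, these sets and their penalties can be listed in polynomial time.
\end{lemma}

\begin{proof}
Suppose that $v_a$ survives and $F$ is destroyed. The sets of players in the definition of $w_F$ are exactly the connected pieces that remain of the components in $\CI$. She reaches the piece of $K$ if and only if it contains an incoming neighbor or $K\cap S\ne\emptyset$. What she reaches in $\CU$ does not depend on $S$. Hence
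\[
u(x_0\cup S,y)=u(x_0,y)-\alpha|S|+\sum_{K:\,K\cap S\neq\emptyset}\pi(K),
\]
which is the first claim with $u_0=u(x_0,y)+\sum_K\pi(K)$. A component $K$ of $H-F$ is connected and has $\delta(K)\subseteq F$, which gives the second claim. For the third, enumerate the at most $n^k$ choices of the adversary.
\end{proof}

\subsection{Partner Selection}

We now minimize~\eqref{eq:cost} in an arbitrary hypergraph with $W\neq\emptyset$, assuming that only pockets have positive penalty.

\subsubsection{Key Properties of Pockets}

\begin{lemma}\label{lem:union}
The union of two intersecting pockets is a pocket.
\end{lemma}

\begin{proof}
Let $K$ and $K'$ be intersecting pockets. Their union is connected, and we may assume that neither contains the other. Since $K'$ is connected and has vertices inside and outside $K$, some hyperedge $e\in\delta(K)$ is contained in $K'$. Likewise some $e'\in\delta(K')$ is contained in $K$. Neither of them leaves $K\cup K'$, so
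\[
\delta(K\cup K')\subseteq\bigl(\delta(K)\setminus\{e\}\bigr)\cup\bigl(\delta(K')\setminus\{e'\}\bigr).
\]
The right-hand side has at most two elements.
\end{proof}

For boundaries of size $k$ the same argument gives the bound $2k-2$, which exceeds $k$ as soon as $k\ge3$. Families with the closure property of Lemma~\ref{lem:union} that include all singletons are known as building sets, and the recursion below resembles the construction of their nested sets~\cite{Pos09}.

For $z\in W$ and $S\subseteq W$, let $R_z(S)$ be the union of all pockets that contain $z$ and are disjoint from $S$.

\begin{lemma}\label{lem:largest}
If $H$ has $m$ hyperedges, then at most $1+m+\binom m2$ pockets contain $z$. The set $R_z(S)$ is empty or one of them. A pocket containing $z$ is disjoint from $S$ if and only if it is a subset of $R_z(S)$.
\end{lemma}

\begin{proof}
A pocket $K\ni z$ is the component of $z$ in $H-\delta(K)$, so it is determined by $\delta(K)$. The second claim follows from Lemma~\ref{lem:union}, and the third from the definition of $R_z(S)$.
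\end{proof}

Let $X\subseteq W$ satisfy $|X|\ge2$ and $|\delta(X)|\le2$. We choose a set $Z\subseteq X$ of one or two \emph{guards} by taking one vertex of $e\cap X$ for each $e\in\delta(X)$. If $\delta(X)$ is empty, we take any one vertex of $X$. By Lemma~\ref{lem:union}, the inclusion-maximal pockets contained in $X\setminus Z$ are pairwise disjoint. The \emph{parts} of $X$ are these pockets, together with a singleton for every vertex of $X$ that lies in none of them. The parts partition $X$. There are at least two, since each guard is a part of its own.

\begin{lemma}\label{lem:guards}
Every pocket that meets $X$ contains a guard or lies within one part of $X$.
\end{lemma}

\begin{proof}
Let $K$ be such a pocket. If $K\not\subseteq X$, then by connectivity some $e\in\delta(X)$ is contained in $K$, and so is the guard chosen for $e$. If $K\subseteq X$ and $K$ contains no guard, then $K$ lies in a maximal pocket of $X\setminus Z$.
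\end{proof}

\subsubsection{The \textsc{PocketSelect} Algorithm}

The \emph{signature} of $S\subseteq X$ is the tuple $(R_z(S))_{z\in Z}$. Algorithm~\ref{alg:pocket} processes the parts one at a time and keeps one partial solution per signature. Keeping one representative of each equivalence class along a decomposition is a standard technique; see~\cite{STV15} for its use in weighted satisfiability.

\begin{algorithm}[ht]
\caption{\textsc{PocketSelect}$(X)$}\label{alg:pocket}
\KwIn{a nonempty set $X\subseteq W$ with $|X|=1$ or $|\delta(X)|\le2$}
\KwOut{a list of subsets of $X$}
\lIf{$|X|=1$}{\Return $\{\emptyset,X\}$}
choose guards $Z$ and compute the parts $X_1,\dots,X_r$ of $X$\;
$\LL\leftarrow\{\emptyset\}$\;
\For{$i=1,\dots,r$}{
 $\LL_i\leftarrow\textsc{PocketSelect}(X_i)$\;
 $\LL\leftarrow\{S\cup S' \mid S\in\LL,\ S'\in\LL_i\}$\;
 for each signature occurring in $\LL$, keep only one set, of minimum cost $c$\;
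}
\Return $\LL$\;
\end{algorithm}

\begin{lemma}\label{lem:select}
The list returned by \textsc{PocketSelect}$(W)$ contains a minimizer of $c$.
\end{lemma}

\begin{proof}
Say that a list of subsets of $Y$ \emph{represents} $Y$ if for every $S\subseteq Y$ it contains a set $\tilde S$ with
\[
c(\tilde S\cup T)\le c(S\cup T)\qquad\text{for all }T\subseteq W\setminus Y .
\]
We show by induction on $|X|$ that \textsc{PocketSelect}$(X)$ represents $X$. For $X=W$ this is the lemma. Singletons are clear. For larger $X$ we show that, after round $i$, the list $\LL$ represents $Y=X_1\cup\dots\cup X_i$. This holds for $i=0$.

If two lists represent disjoint sets, then their pairwise unions represent the union of these sets: replace the two halves of a given subset one after the other. So $\LL$ represents $Y$ before sets are discarded in round $i$.

Now let $S,\tilde S\subseteq Y$ have the same signature, with $c(\tilde S)\le c(S)$, and let $T\subseteq W\setminus Y$. We have
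\[
c(S\cup T)-c(S)=\sum_{v\in T}\alpha_v-\sum_{K:\,K\cap T\ne\emptyset,\ K\cap S=\emptyset}\pi(K).
\]
Consider a pocket $K$ that meets $T$. If it does not meet $Y$, it is disjoint from both $S$ and $\tilde S$. If it meets $Y$, it does not lie within one part, so it contains a guard $z$ by Lemma~\ref{lem:guards}. Since $R_z(S)=R_z(\tilde S)$, Lemma~\ref{lem:largest} shows that $K$ is disjoint from $S$ exactly when it is disjoint from $\tilde S$. The displayed difference is thus the same for $S$ and $\tilde S$. Hence $c(\tilde S\cup T)\le c(S\cup T)$, and $S$ may be discarded.
\end{proof}

\subsection{Cost Analysis}

\begin{theorem}\label{thm:pocket}
Let $H$ be a hypergraph with at most $n$ vertices and at most $n$ hyperedges. For arbitrary vertex prices and nonnegative penalties on its pockets, the cost~\eqref{eq:cost} can be minimized with $\mathcal{O}(n^9)$ arithmetic operations.
\end{theorem}

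\begin{proof}
By Lemma~\ref{lem:select} it remains to implement Algorithm~\ref{alg:pocket}. The pockets are the components of the hypergraphs $H-F$ with $|F|\le2$, so they are easily listed. By Lemma~\ref{lem:largest} there are $\mathcal{O}(n^3)$ pockets, and each call has $\mathcal{O}(n^4)$ signatures. Every stored list therefore has $\mathcal{O}(n^4)$ members. The recursion tree has at most $n$ leaves, and each inner node has at least two children. So there are fewer than $2n$ rounds in total, and it suffices to spend $\mathcal{O}(n^8)$ operations on each.

In a call with guards $Z$, put
\[
\hat c(S)=\sum_{v\in S}\alpha_v-\sum_{K:\,K\cap Z=\emptyset,\ K\cap S\ne\emptyset}\pi(K).
\]
By Lemma~\ref{lem:largest}, $c(S)-\hat c(S)$ depends only on the signature, so we may compare sets of equal signature by $\hat c$. By Lemma~\ref{lem:guards}, $\hat c(S\cup S')=\hat c(S)+\hat c(S')$ for $S\in\LL$ and $S'\in\LL_i$. Moreover, $R_z(S\cup S')$ is the union of the pockets that contain $z$ and lie in $R_z(S)\cap R_z(S')$. We tabulate this union for all $\mathcal{O}(n^4)$ pairs of arguments in time $\mathcal{O}(n^7)$.

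The value $\hat c$ and the signature of a member of $\LL_i$ can be computed from scratch in time $\mathcal{O}(n^4)$. After that, each of the $\mathcal{O}(n^8)$ pairs $(S,S')$ takes constant time. We write out only those unions that are kept.
\end{proof}

\begin{theorem}\label{thm:two}
Against the maximum carnage adversary or the random attack adversary with at most two attacks, a best response can be computed in polynomial time, with $\mathcal{O}(n^{10})$ arithmetic operations. In particular, Nash equilibria can be recognized in polynomial time.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:main} is correct by Lemmas~\ref{lem:base}, \ref{lem:penalty} and~\ref{lem:select}. Its running time is dominated by at most $n+1$ applications of Theorem~\ref{thm:pocket}, and all numbers have polynomial length. To recognize an equilibrium, run the algorithm for every player.
\end{proof}

Theorem~\ref{thm:pocket} assumes nothing about where the penalties come from, so it also applies outside the game.

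\begin{corollary}
Let a graph have nonnegative opening costs and demands on its nodes, and let a distribution over sets of at most two failing nodes or edges be given explicitly. Then one can open facilities in polynomial time so as to minimize the opening cost plus the expected demand that cannot reach a surviving facility.
\end{corollary}

\begin{proof}
Create a vertex for every node $v$, and a vertex $(v,e)$ of prohibitive price for every edge $e$ at $v$. Represent the node $v$ by the hyperedge $\{v\}\cup\{(v,e)\mid e\ni v\}$, and the edge $e=\{v,v'\}$ by $\{(v,e),(v',e)\}$. After the failing hyperedges are deleted, the vertex of a failed node is isolated. The vertices of two surviving nodes share a component exactly if the nodes are still connected. Define penalties as in~\eqref{eq:penalty}, with the surviving demand of a component as its weight. The demand of failed nodes only adds a constant.
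\end{proof}

\section{Three or More Attacks}\label{sec:more}

\subsection{Adapting the Algorithm}

Fix a base strategy. For $k\ge3$, sets other than pockets may have positive penalty. We protect most of this penalty with a few random edges. The only further property of the adversaries that we need is the following.

\begin{lemma}\label{lem:spread}
One can compute in polynomial time numbers $q_e\ge0$ with $\sum_e q_e\le k$ such that every set $B$ of three hyperedges satisfies
\[
\sum_{F\supseteq B}p(F)\le\prod_{e\in B}q_e .
\]
\end{lemma}

\begin{proof}
For random attack, let $k'=\min\{k,|\U|\}$, and let $q_e$ be $k'/|\U|$ times the number of players in $e$. If $v_a$ survives, then $e$ is destroyed only if one of its players is attacked. Three given players are all attacked with probability at most $(k'/|\U|)^3$. A union bound finishes this case.

For maximum carnage, let $q_e=0$ if $v_a$ is vulnerable and $e$ belongs to her own region. Such an $e$ is not destroyed when she survives. Otherwise let $q_e$ be the probability that $e$ is destroyed. These numbers sum to at most $k$. The adversary destroys some regions with certainty and a uniformly random $j$-subset of $\ell$ tied regions, for some $j\le\ell$. Any $i$ tied regions are all destroyed with probability at most $(j/\ell)^i$.
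\end{proof}

Let $\lambda>0$ and $a_e=\min\{1,\lambda q_e\}$. Call $e$ \emph{heavy} if $a_e=1$, and let $H'$ be $H$ without its heavy hyperedges. Fix a vertex $v(e)$ in each hyperedge $e$. For a set $M$ of hyperedges, let $A(M)=\{v(e)\mid e\in M\}$ and
\[
\mathrm{rest}(M)=\sum_{\substack{K\text{ not a pocket of }H'\\ K\cap A(M)=\emptyset}}\pi(K).
\]
The penalties are still those of~\eqref{eq:penalty}, defined in $H$. We use the pockets of $H'$ because three heavy regions may fail together with constant probability and shatter the network, and a few extra edges cannot repair that. A pocket of $H'$ may have any number of heavy hyperedges on its boundary in $H$.

The next lemma is a sampling argument in the spirit of Clarkson and Shor~\cite{CS89}.

\begin{lemma}\label{lem:anchor}
If $M$ contains each hyperedge $e$ independently with probability $a_e$, then $\mathbb{E}[\mathrm{rest}(M)]\le n/\lambda^3$.
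\end{lemma}

\begin{proof}
Assign each immunized player of $G^-$ to her region, and each player in a hyperedge $e$ to $v(e)$. Let $n_v$ be the number of players assigned to $v$. Then $\sum_v n_v\le n$ and $w_F(K)\le\sum_{v\in K}n_v$. Call $(F,M)$ \emph{bad for $v$} if the component of $v$ in $H-F$ is disjoint from $A(M)$ and is not a pocket of $H'$. By~\eqref{eq:penalty}, it suffices to show for every $v\in W$ that
\begin{equation}\label{eq:bad}
\sum_F p(F)\,\Pr_M\bigl[(F,M)\text{ is bad for }v\bigr]\le\lambda^{-3}.
\end{equation}

Fix $v$ and an order of the hyperedges. Given a set $D$ of hyperedges, explore $H'$ as follows. Initially only $v$ is reached. While some unexamined hyperedge of $H'$ contains a reached vertex, examine the first such hyperedge. If it is in $D$, it is \emph{blocked}. Otherwise it is \emph{passed}, and all its vertices become reached.

If at least three hyperedges get blocked, the \emph{record} of $D$ is the pair $(B,P)$, where $B$ consists of the first three blocked hyperedges and $P$ of those passed before the third one. Let $\mathcal{R}$ be the set of all pairs that occur as records. If $(B,P)\in\mathcal{R}$, then every $D$ with $B\subseteq D$ and $P\cap D=\emptyset$ has the record $(B,P)$, because its exploration takes the same steps up to the third blocked hyperedge. Taking $D=M$, we see that the events ``$B\subseteq M$ and $P\cap M=\emptyset$'' are disjoint for different records. Hence
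\begin{equation}\label{eq:records}
\sum_{(B,P)\in\mathcal{R}}\ \prod_{e\in B}a_e\prod_{e\in P}(1-a_e)\le1 .
\end{equation}

Let $(F,M)$ be bad for $v$, and let $K$ be the component of $v$ in $H-F$. A hyperedge $e\notin F$ that meets $K$ is contained in $K$. Thus $v(e)\in K$, and so $e\notin M$. In particular $e$ is not heavy, since $M$ contains all heavy hyperedges. Therefore $K$ is also the component of $v$ in $H'-F$. As $K$ is connected in $H'$ but is not a pocket of $H'$, at least three hyperedges of $H'$ leave $K$, and they all lie in $F$. The exploration with $D=F$ examines exactly the hyperedges of $H'$ that meet $K$. So $F$ has a record $(B,P)$, and this record satisfies $B\subseteq F$ and $P\cap M=\emptyset$.

By Lemma~\ref{lem:spread}, the left-hand side of~\eqref{eq:bad} is therefore at most
\[
\sum_{(B,P)\in\mathcal{R}}\Bigl(\sum_{F\supseteq B}p(F)\Bigr)\prod_{e\in P}(1-a_e)
\ \le\ \sum_{(B,P)\in\mathcal{R}}\ \prod_{e\in B}q_e\prod_{e\in P}(1-a_e).
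\]
The hyperedges in $B$ are not heavy, so $q_e=a_e/\lambda$ for them. Now~\eqref{eq:records} gives~\eqref{eq:bad}.
\end{proof}

\begin{theorem}\label{thm:approx}
Consider the maximum carnage adversary or the random attack adversary with $k$ attacks, and let $\Delta=(\alpha k)^{3/4}n^{1/4}$.
\begin{enumerate}
\item For fixed $k$, a strategy with regret at most $2\Delta$ can be computed deterministically in polynomial time.
\item If $k$ is part of the input and $\varepsilon>0$, a randomized algorithm achieves expected regret at most $2\Delta+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a rational $\lambda=\theta\,(n/(\alpha k))^{1/4}$ with $1\le\theta\le 3/2$. Fix a base strategy and put $\Phi(M)=\alpha|M|+\mathrm{rest}(M)$. By Lemmas~\ref{lem:spread} and~\ref{lem:anchor},
\[
\mathbb{E}[\Phi(M)]\le\alpha\lambda k+n/\lambda^3=(\theta+\theta^{-3})\Delta\le2\Delta .
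\]
The last step holds because $\theta+\theta^{-3}$ is convex and at most $2$ at both ends of the interval.

Let $c'$ be the cost~\eqref{eq:cost} in which only the pockets of $H'$ keep their penalties. Then $c'\le c$. Apply Theorem~\ref{thm:pocket} to $H'$ to find a minimizer $S'$ of $c'$. We obtain
\begin{equation}\label{eq:final}
c\bigl(S'\cup A(M)\bigr)\le c'(S')+\Phi(M)\le\min_S c(S)+\Phi(M).
\end{equation}
The algorithm extends each strategy returned by \textsc{BaseSelect} by its set $S'\cup A(M)$, and it outputs the best of these candidates. By Lemmas~\ref{lem:base} and~\ref{lem:penalty}, the regret is at most the value $\Phi(M)$ for a base strategy that extends to a best response.

For fixed $k$, all positive penalties can be listed. Hence we can evaluate
\[
\mathbb{E}[\Phi(M)]=\alpha\sum_e a_e+\sum_{K\text{ not a pocket of }H'}\pi(K)\prod_{e:\,v(e)\in K}(1-a_e).
\]
With $H'$ held fixed, this expression is affine in each $a_e$. We round the fractional $a_e$ to $0$ or $1$ one at a time without increasing it. This yields a set $M$ with $\Phi(M)\le2\Delta$ and proves the first claim.

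For the second claim, draw $M$ at random. Estimate the penalties of the $\mathcal{O}(n^3)$ pockets of $H'$ from $r$ sampled attacks. Each penalty is the mean of a random variable with values in $[0,n]$, so the absolute errors sum to $\mathcal{O}(n^4/\sqrt r)$ in expectation. Minimizing the estimated cost instead of $c'$ adds at most twice this sum to~\eqref{eq:final}. In the same way, comparing the at most $n+1$ candidates by $r$ fresh samples each loses $\mathcal{O}(n^2/\sqrt r)$ in expectation. So $r=\mathcal{O}(1+n^8/\varepsilon^2)$ suffices.
\end{proof}

\subsection{A Matching Lower Bound}

Let $\tau(\Gamma)$ be the size of a minimum vertex cover of a graph $\Gamma$. We use a result of Alimonti and Kann~\cite{AK00}: there is a constant $\varepsilon_0>0$ such that it is NP-hard to find, in a given cubic graph $\Gamma_0$, a vertex cover of size at most $(1+\varepsilon_0)\tau(\Gamma_0)$.

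\begin{theorem}\label{thm:hard}
Let $\gamma=\varepsilon_0/36$. Fix $k\ge3$, rational prices $\alpha,\beta>0$, and either the maximum carnage adversary or the random attack adversary with $k$ attacks. Then it is NP-hard to compute a strategy with regret at most $\gamma(\alpha k)^{3/4}n^{1/4}$. In particular, computing a best response is NP-hard. This holds even if $G^-$ has maximum degree three and there are no incoming neighbors.
\end{theorem}

\begin{proof}
Let $\Gamma_0$ be a cubic graph with $N$ vertices. We may assume that $N$ exceeds any given constant depending on $k$ and $\alpha$.

\emph{The graph.} Subdivide every edge of $\Gamma_0$ twice. The resulting graph $\Gamma$ has $4N$ vertices and $m=9N/2$ edges. Its degrees are two and three, and every edge is adjacent to at most three other edges.

A vertex cover of $\Gamma_0$ extends to one of $\Gamma$ by adding one subdivision vertex per original edge. So $\tau(\Gamma)\le\tau(\Gamma_0)+3N/2$. Conversely, a vertex cover $Q$ of $\Gamma$ contains a subdivision vertex of every original edge, and it contains both if it contains neither endpoint of that edge. Keep the original vertices of $Q$, and add an endpoint of each original edge that they do not cover. This gives a vertex cover of $\Gamma_0$ of size at most $|Q|-3N/2$. Since $\tau(\Gamma_0)\ge N/2=m/9$, it is NP-hard to find a vertex cover $Q$ of $\Gamma$ with
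\begin{equation}\label{eq:cover}
|Q|\le\tau(\Gamma)+\varepsilon_0m/9 .
\end{equation}

\emph{The game.} Every vertex of $\Gamma$ becomes an immunized player. Every edge of $\Gamma$ is replaced by a path with
\[
L=\lceil5\alpha m^3/k^3\rceil
\]
inner nodes, all of them vulnerable players. Each edge of this network is bought by one of its endpoints. We add $v_a$ without incoming neighbors. Then $\CU$ is empty and $H=\Gamma$. For large $m$ we have $L\ge2$ and $n=mL+4N+1\le16\alpha m^4/k^3$. In particular $\Delta\le2\alpha m$.

Suppose we are given a strategy with regret at most $\gamma\Delta$. By Lemma~\ref{lem:immune} we may assume that it is the extension of a base strategy $(\emptyset,y)$ by a set $S$ of vertices of $\Gamma$. Let $c$ and $\pi$ belong to this base strategy, and let $S^*$ be a minimum vertex cover of $\Gamma$. By Lemma~\ref{lem:penalty},
\begin{equation}\label{eq:gap}
c(S)\le c(S^*)+2\gamma\alpha m .
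\end{equation}

\emph{Vertex covers are cheap.} A component of $\Gamma-F$ that is disjoint from $S^*$ has no edge. It is a single immunized player, all of whose at least two edges lie in $F$. There are at most $|F|\le k$ such players. Hence $c(S^*)\le\alpha\tau(\Gamma)+k$.

\emph{Uncovered edges are expensive.} Let $e$ be an edge of $\Gamma$, and let $K_e$ be the set of its two endpoints. Choose three other edges that include all edges adjacent to $e$. If these three are destroyed while $e$ and $v_a$ survive, then $K_e$ is a component of weight $L+2$.

The maximum carnage adversary spares $v_a$ and destroys a uniformly random $k$-subset of the $m$ paths. The random attack adversary attacks players on $k$ different paths with probability $1-o(1)$ as $m\to\infty$. Conditioned on this, it also spares $v_a$ and destroys a uniformly random $k$-subset. For large $m$, the event above therefore has probability at least
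\[
(1-o(1))\,\frac{\binom{m-4}{k-3}}{\binom mk}
=(1-o(1))\,\frac{k(k-1)(k-2)}{m^3}\ \ge\ \frac{k^3}{5m^3},
\]
where we used $k(k-1)(k-2)\ge2k^3/9$ for $k\ge3$. By the choice of $L$, this gives $\pi(K_e)\ge\alpha$.

\emph{Extracting a cover.} Obtain a vertex cover $Q$ from $S$ by adding an endpoint of every uncovered edge. The sets $K_e$ are distinct, so $\alpha|Q|\le c(S)$. With~\eqref{eq:gap} we get
\[
|Q|\le\tau(\Gamma)+k/\alpha+\varepsilon_0m/18,
\]
which implies~\eqref{eq:cover} for large $m$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Best responses to the maximum carnage and random attack adversaries remain polynomial under a second attack, because connected sets with at most two boundary regions are closed under intersecting unions. A third attack makes the problem NP-hard. The algorithm for two attacks stays useful beyond that point. For fixed $k\ge3$ and fixed prices, adding a few sampled edges to its output gives regret $\mathcal{O}(n^{1/4})$, and no polynomial-time algorithm guarantees regret $o(n^{1/4})$ unless $\mathrm{P}=\mathrm{NP}$.

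\paragraph{Future Work}
The other players in our reduction need not be playing best responses. Theorem~\ref{thm:hard} therefore does not settle the complexity of recognizing Nash equilibria under three attacks. It would also be useful to lower the exponent in Theorem~\ref{thm:two} far enough to simulate best response dynamics with two attacks on large networks.

\end{document}
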